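\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{property}{Property}
\newtheorem{question}{Question}

\def\form#1#2{\left\langle #1 | #2 \right\rangle}
\def\dd{\mathbf{d}}
\def\ee{\mathbf{e}}
\def\pp{\mathbf{p}}
\def\uu{\mathbf{u}}
\def\xx{\mathbf{x}}
\def\DD{\mathbf{D}}
\def\EE{\mathbf{E}}
\def\allone{\vec{\mathbf{1}}}
\def\calJ{\mathcal{J}}
\def\calN{\mathcal{N}}
\def\calE{\mathcal{E}}
\def\PPAD{\textup{\textbf{PPAD}}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{On the Super-Constant Inapproximability of\\ Leontief Market Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
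\maketitle

\begin{abstract}
Prices form a $C$-approximate equilibrium of an exchange economy if the demand for every good is at most $C$ times its supply. We show that, for Leontief economies, such prices are hard to find even when $C$ grows with the economy. Assume the PCP theorem for \PPAD, whose proof was announced in a recent preprint. Then there is a constant $c>0$ such that no polynomial-time algorithm achieves $C=(\log\log n)^c$ for economies with $n$ traders and any number of goods, unless \PPAD{} has subexponential-time algorithms. With $m$ goods, none achieves $C=(\log\log\log(m+n))^c$, unless \PPAD{} has quasi-polynomial-time algorithms. Both bounds survive multiplicative perturbations of the data by slowly growing factors. We also prove, without any PCP theorem, that some constant $C>1$ is \PPAD-hard for economies in which all trade is between neighbors of a two-dimensional toroidal grid. This refutes the PTAS conjecture of Huang and Teng unless \PPAD{} $\subseteq$ \textbf{P}.
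\end{abstract}

\section{Introduction}

Two non-negative $m\times n$ matrices $\EE=(e_{g,j})$ and $\DD=(d_{g,j})$ describe a {\em Leontief economy} with $m$ goods and $n$ traders.

\begin{itemize}
\item Trader $j$ brings $e_{g,j}$ units of good $g$ to the market. Units are chosen so that each row of $\EE$ sums to $1$.
\item For each unit of utility, trader $j$ needs $d_{g,j}$ units of every good $g$. No column of $\DD$ is zero.
\end{itemize}

Write $\ee_j$ and $\dd_j$ for the $j^{th}$ columns. At prices $\pp$, trader $j$ earns $\form{\ee_j}{\pp}$ and pays $\form{\dd_j}{\pp}$ per unit of utility. We call a non-zero $\pp\geq 0$ a {\em $C$-approximate equilibrium} if there is a vector $\uu\ge0$ of utilities with
\begin{equation}\label{eqn:def}
\form{\ee_j}{\pp}\leq u_j\form{\dd_j}{\pp}\ \mbox{ for all } j,
\qquad\mbox{and}\qquad \DD\uu\leq C\cdot\allone .
\end{equation}
That is, $C$ copies of the supply suffice to give all traders the utility that they can afford. Such prices exist for every $C>1$.\footnote{Let $\mathbf{s}(\pp)$ list the money spent on each good at positive prices $\pp$ of sum $1$. Take a Brouwer fixed point of $\pp\mapsto \mathbf{s}(\pp)/C+(1-1/C)\allone/m$.} An $\epsilon$-approximate equilibrium in the sense of Huang and Teng \cite{HT} satisfies (\ref{eqn:def}) with $C=(1+\epsilon)/(1-\epsilon)$.

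Codenotti, Saberi, Varadarajan, and Ye \cite{CSVY} encoded two-person games as Leontief economies. Huang and Teng combined this encoding with the theorem of Chen, Deng, and Teng \cite{CDT} to prove that $C=1+n^{-\Theta(1)}$ is \PPAD-hard. They conjectured that the next question has a positive answer.

\begin{question}[PTAS for Leontief?]\label{que:ptas}
For every constant $C>1$, can a $C$-approximate equilibrium be found in polynomial time?
\end{question}

Later work established constant inapproximability for other kinds of markets \cite{Rubinstein,Fisher,DFHM26,GHT}. These results exclude a small imbalance between demand and supply, the largest explicit one being anything below $1/3$ \cite{GHT}. They leave open whether one can get even the order of magnitude right.

\begin{question}[Coarse Leontief?]\label{que:coarse}
Does the problem become easy when $C$ is allowed to grow with the economy?
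\end{question}

Our main result, Theorem \ref{thm:main}, gives explicit growth rates at which it does not. It assumes the PCP theorem for \PPAD, conjectured in \cite{BPR} and announced in the preprint \cite{PCP}. Under this assumption, the following factors cannot be achieved in polynomial time, for some constant $c>0$.

\begin{center}
\begin{tabular}{lll}
Parameter & Factor & Unless \PPAD{} is solvable in time\\ \hline
$n$ traders & $(\log\log n)^c$ & $2^{N^{o(1)}}$\\
$n$ traders and $m$ goods & $(\log\log\log(m+n))^c$ & $N^{O(\log\log N)}$\\
at most $\Delta$ buyers per good & $(\log\log\Delta)^c$ & $N^{O(1)}$
\end{tabular}
\end{center}

In the first row, the hard economies have superpolynomially more goods than traders, and the algorithm may take time polynomial in both numbers. In the last row, $\Delta$ is any large constant. We know of no earlier super-constant hardness factor for exchange economies of goods.

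The difficulty is that a large $C$ defeats gadgets in which a price represents a number, since most of the money may sit in goods that nobody buys. In our economies each good ``declares'' a distribution over its buyers, and its owners are determined by a computation on that distribution. Condition (\ref{eqn:def}) forces only that the declared distribution contain the true one with some small weight. The rest is arbitrary.

We therefore let every good compute an answer for each short description of the true part. A multiplicative-weights argument shows that the answer for the correct description is accurate. Unless these descriptions contain a solution of the underlying \PPAD{} instance, money must then keep moving to kinds of traders that it has not recently visited. The supply constraints leave room for only $C^{O(1)}$ such kinds, which gives a contradiction.

The same device answers Question \ref{que:ptas} without any PCP theorem. Theorem \ref{thm:grid} shows that some constant $C>1$ is \PPAD-hard even on a two-dimensional grid. There the recurrence of the planar random walk forces every local market to clear almost exactly.

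\section{Notations}

Vectors and matrices are in bold, $\form{\cdot}{\cdot}$ is the dot-product, and logarithms are natural. We write $x_{<h}$ for $(x_1,\dots,x_{h-1})$, and similarly $x_{\le h}$ and $x_{>h}$. All random variables take finitely many values.

\begin{itemize}
\item $\Law(X|Y)$: the conditional distribution of $X$ given $Y$. The point mass at $z$ is $\mathbf{1}_z$.
\item $\|P-Q\|$: total variation distance.
\item $\KL(P\|Q)=\sum_x P(x)\log(P(x)/Q(x))$, where $P$ is a distribution and $Q$ is any non-negative measure.
\item $I(X;Y|Z)$: conditional mutual information.
\item $\calN(A)$: the distributions on a finite set $A$ whose values are positive multiples of $1/(2|A|)$. There are at most $4^{|A|}$ of them, and for every distribution $P$ on $A$ one of them is at least $P/2$ everywhere.
\end{itemize}

We freely use the chain rule, data processing, joint convexity of $\KL$, and Pinsker's inequality $\|P-Q\|^2\le \KL(P\|Q)/2$ \cite{CT}. We also use three standard facts.

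\begin{itemize}
\item[(F1)] If $X_1,\dots,X_b$ are independent, then $\sum_i I(X_i;Y)\le I(X_1,\dots,X_b;Y)$.
\item[(F2)] For distributions $P$ and $Q$, $\E_P\max(0,\log(P/Q))\le \KL(P\|Q)+1$.
\item[(F3)] If $X$ takes at most $e^{\ell}$ values, where $\ell\geq1$, then moving the law of $(X,Y,Z)$ by $\tau$ in total variation changes $I(X;Y|Z)$ by $O(\ell\sqrt{\tau})$ \cite{AF}.
\end{itemize}

\section{Approximate Fixed Points of Circuits}\label{sec:circuit}

A {\em pure circuit} \cite{Pure} has a set $V$ of $N$ nodes, which are to be assigned values in $\{0,1,\bot\}$, and gates of two types.

\begin{itemize}
\item A NAND gate has two inputs and one output. The output must be $0$ if both inputs are $1$, and must be $1$ if some input is $0$.
\item A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$, and an input in $\{0,1\}$ must be copied to both.
\end{itemize}

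The nodes of a gate are distinct. Every node is an output of exactly one gate and an input of exactly one gate.

\begin{theorem}[Deligkas-Fearnley-Hollender-Melissourgos]\label{thm:pure}
Satisfying all gates of a pure circuit is \PPAD-complete.
\end{theorem}

This theorem is from \cite{Pure}, in the form stated in \cite[Theorem 2.1]{DFHM26}. Our main result needs its robust version.

\begin{hypothesis}[PCP for PPAD]\label{hyp:pcp}
For some constant $\delta_0>0$, it is \PPAD-hard to satisfy a $1-\delta_0$ fraction of the gates of a pure circuit.
\end{hypothesis}

By \cite[Theorem 2.2]{DFHM26}, this is equivalent to the corresponding statement for generalized circuits. That statement is part of the main theorem of \cite{PCP}. We keep it as an explicit hypothesis because \cite{PCP} is a preprint.

It will be convenient to use real values. Let $\psi_{a,a'}$ be $0$ below $a$, $1$ above $a'$, and linear in between. To the output of a NAND gate with input values $x,x'$ we attach the function $1-\psi_{0.1,0.9}(\min(x,x'))$. To the two outputs of a PURIFY gate we attach $\psi_{0.1,0.5}(x)$ and $\psi_{0.5,0.9}(x)$. Read values at most $0.1$ as $0$, values at least $0.9$ as $1$, and the others as $\bot$. A gate is then satisfied whenever each of its outputs is within $0.1$ of its function.

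Each node reads at most two nodes and is read by at most two. The reading relation is therefore a union of two matchings, which we extend to permutations $\pi_1,\pi_2$ of $V$. For $\xx\in[0,1]^V$, the function of node $v$ can now be written as
\[
f_v(\xx)=f_v\big(x(\pi_1v),x(\pi_2v)\big),
\]
and it is $3$-Lipschitz in each argument. Fix a rational $\delta$ with $0<\delta\le\delta_0/20$. We call $\xx$ a {\em $\delta$-fixed point} if
\[
\frac1N\sum_{v\in V}|x(v)-f_v(\xx)|\le\delta .
\]
There are at least $N/2$ gates, so by Markov's inequality a $\delta$-fixed point satisfies a $1-\delta_0$ fraction of them.

\begin{corollary}[Average Displacement Is Hard]\label{cor:fp}
Under Hypothesis \ref{hyp:pcp}, finding a $\delta$-fixed point is \PPAD-hard.
\end{corollary}

\section{Leontief Market Equilibria: Growing Factors and Perturbations}

We first derive two general consequences of (\ref{eqn:def}). We then give the reduction and the main theorems. The analysis of the reduction is deferred to the next section.

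\subsection{Approximate Equilibria as Flows of Money}

Let $(\uu,\pp)$ satisfy (\ref{eqn:def}), with $\sum_gp_g=1$. Follow a coin through the economy. From good $g$ it passes to trader $j$ with probability $e_{g,j}$. From trader $j$ it passes to good $g$ with probability $d_{g,j}p_g/\form{\dd_j}{\pp}$. By (\ref{eqn:def}), this defines a Markov chain on the goods of positive price.

Fix a stationary distribution $\chi$ of this chain. In the stationary chain, let $J$ be a trader and $G$ the next good, and put $Q(j|g)=\Pr[J=j\mid G=g]$.

\begin{lemma}[Flow Inequality]\label{lem:flow}
$\displaystyle \E\log\frac{Q(J|G)}{u_J\,d_{G,J}}\le 0$.
\end{lemma}

\begin{proof}
Let $\chi'=\EE^{\top}\chi$ be the law of $J$, and let $\pp'=\EE^{\top}\pp$ be the vector of incomes. By Bayes' rule and (\ref{eqn:def}),
\[
Q(j|g)=\frac{\chi'_j}{\chi_g}\cdot\frac{d_{g,j}\,p_g}{\form{\dd_j}{\pp}}
\le u_jd_{g,j}\cdot\frac{\chi'_j}{p'_j}\cdot\frac{p_g}{\chi_g}.
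\]
So the expectation is at most $\KL(\chi'\|\pp')-\KL(\chi\|\pp)$, which is at most $0$ by data processing.
\end{proof}

For $\sigma\ge1$, a {\em $\sigma$-relative perturbation} multiplies each entry of $\EE$ and $\DD$ by its own factor in $[1/\sigma,\sigma]$, and then rescales the rows of $\EE$ to sum to $1$.

\begin{lemma}[Stability under Perturbations]\label{lem:pert}
A $C$-approximate equilibrium of a $\sigma$-relative perturbation of $(\EE,\DD)$ is a $\sigma^4C$-approximate equilibrium of $(\EE,\DD)$.
\end{lemma}

\begin{proof}
The perturbed matrices satisfy $\EE\le\sigma^2\EE'$, $\DD'\le\sigma\DD$ and $\DD\le\sigma\DD'$. Replace $\uu$ by $\sigma^3\uu$.
\end{proof}

\subsection{Reduction from CIRCUIT to LEONTIEF}\label{sec:red}

Fix a circuit and an integer $C\ge2$. With $\kappa$ a large absolute constant, set
\[
B=\lceil2\log(4C^2)\rceil+4,\qquad K=3^{\lceil 8(B+2)/\delta\rceil},\qquad q=\lceil\kappa K/\delta^3\rceil,\qquad T=q^3,\qquad k=q^6,
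\]
\[
R=(q+1)^{2k},\qquad s=R^{10},\qquad b=(sq2^q)^{10kT}.
\]
The numbers in the first line are $C^{O(1)}$, and those in the second are $\exp(C^{O(1)})$.

\paragraph{Tables.}
Let $\Gamma=\{0,1/q,\dots,1\}$. A {\em table} $z$ has an entry $z[c_{<h}]\in\Gamma$ for every level $h\in\{1,\dots,k\}$ and every $c_{<h}\in\Gamma^{h-1}$. A table will accompany a sequence of nodes $v_1,\dots,v_k$. The entry $z[c_{<h}]$ is the value it proposes for $v_h$, under the {\em claim} that the average proposals for $v_1,\dots,v_{h-1}$ were $c_1,\dots,c_{h-1}$. For $c\in\Gamma^k$, let
\[
z|_c=(z[c_{<1}],\dots,z[c_{<k}])\in\Gamma^k .
\]

\paragraph{Memories.}
For measures $M,M'$ on tables, write $M\succeq M'$ if
\[
M\{z: z|_c=y\}\ge M'\{z:z|_c=y\}\qquad\mbox{for all } c,y\in\Gamma^k .
\]
A {\em memory} is a list of $2R$ tables, which we identify with the uniform distribution on the list. A {\em message} is a pair $(z,M)$ of a table and a memory.

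For every distribution $P$ on tables there is a memory $M\succeq P/2$. Indeed, the $R$ numbers $P\{z:z|_c=y\}$ have a fixed sum, so by Carath\'eodory's theorem they are shared by a distribution $P'$ on at most $R$ tables. List each such table $\lceil RP'(z)\rceil$ times and pad the list arbitrarily.

\paragraph{Forecasts.}
Given a memory $M$ and claims $c\in\Gamma^k$, let $M_1$ be the law of $y=z|_c$ under $M$. For $h=1,\dots,k$, define
\begin{equation}\label{eqn:mw}
\phi_h=\E_{M_h}[y_h],\qquad
M_{h+1}(y)=M_h(y)\Big(1+\tfrac12(c_h-\phi_h)(y_h-\phi_h)\Big).
\end{equation}
Each $M_h$ is a distribution. The {\em forecast} $\phi_h=\phi_h(M;c_{<h})$ depends only on the first $h-1$ claims.

\paragraph{Markets.}
A {\em market} $S$ consists of $b$ {\em groups} of $k$ {\em columns}, each column being a vector in $V^s$. A {\em position} is a triple
\[
\omega=(a,l,w)\in\Omega=\mathbb{Z}_s\times\{0,\dots,q-1\}\times\{1,2\}^q .
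\]
The node of a column at position $\omega$ is $\pi_{w_1}\cdots\pi_{w_l}$ applied to the $a^{th}$ entry of the column. For $e\in\{1,2\}$, let
\[
\omega^e=\big(a,\ (l+1) \bmod q,\ (e,w_1,\dots,w_{q-1})\big).
\]
The map $\omega\mapsto\omega^e$ is two-to-one. Unless $l=q-1$, the node at $\omega^e$ is the image under $\pi_e$ of the node at $\omega$.

A {\em slot} $\xi=(i,\omega_1,\dots,\omega_k)$ selects a group $i$ and one position in each of its columns. It holds a sequence of nodes $\theta(S,\xi)\in V^k$.

\paragraph{Traders and goods.}
Let $\calJ$ be the set of all tuples $(P^i,z^i,M^i)_{i=1}^b$, where $P^i\in\Omega^k$ and $(z^i,M^i)$ is a message. Such a tuple delivers one message to one slot of each group.

Each market $S$ has a trader $(S,j)$ for every $j\in\calJ$, and a good $(S,\nu)$ for every $\nu\in\calN(\calJ)$. Traders demand only the goods of their own market, with coefficients
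\[
d_{(S,\nu),(S,j)}=\sqrt{\nu(j)} .
\]

\paragraph{The messages of a good.}
A good $g=(S,\nu)$ has a message $(z(g,\xi),M(g,\xi))$ for each slot $\xi=(i,\omega_1,\dots,\omega_k)$. Let $\nu_\xi$ be $\nu$ conditioned on $P^i=(\omega_1,\dots,\omega_k)$. Choose any memory with
\begin{equation}\label{eqn:mem}
M(g,\xi)\succeq\tfrac14\E_{\nu_\xi}\big[\mathbf{1}_{z^i}+M^i\big].
\end{equation}
Let $\theta(S,\xi)=(v_1,\dots,v_k)$. The entry $z(g,\xi)[c_{<h}]$ is $f_{v_h}(x_1,x_2)$ rounded to the nearest point of $\Gamma$, where
\begin{equation}\label{eqn:table}
x_e=\E_{\omega'_{>h}}\ \phi_h\Big(M\big(g,(i,\omega_{<h},\omega_h^e,\omega'_{>h})\big);\,c_{<h}\Big)
\end{equation}
and the positions $\omega'_{>h}$ are uniform. Thus the entries of level $h$ do not depend on $\omega_{>h}$.

\paragraph{Endowments.}
The share of $g=(S,\nu)$ that a trader owns is the probability that the following experiment outputs this trader.

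\begin{enumerate}
\item For each group $i$, choose {\em exit positions} $O^i\in\Omega^k$ and {\em entry positions} $P^i\in\Omega^k$, all independent and uniform.
\item Choose a market $S'$ uniformly, subject to $\theta(S',(i,P^i))=\theta(S,(i,O^i))$ for all $i$.
\item Output the trader of $S'$ who, for every $i$, delivers to slot $(i,P^i)$ the message that $g$ has for slot $(i,O^i)$.
\end{enumerate}

We analyze this economy with exact square roots. To obtain rational data, build it for $16C$ in place of $C$, round each demand down to a power of two, and apply Lemma \ref{lem:pert}. Section \ref{sec:analysis} proves the following lemma.

\begin{lemma}[Approximation of Circuits and Markets]\label{lem:main}
There is a constant $A$, depending only on $\delta$, with the following property. Let $\Lambda=\exp(C^A)$. The economy above has $n\le N^{\Lambda}$ traders and $m\le N^{\Lambda}\exp(e^{\Lambda})$ goods, and each good is demanded by at most $e^\Lambda$ traders. From any $C$-approximate equilibrium $\pp$ one can compute a $\delta$-fixed point. The construction and the decoding take time polynomial in $N^{\Lambda}\exp(e^{\Lambda})$ and the length of $\pp$.
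\end{lemma}

\subsection{The Hardness of Growing Factors}

\begin{theorem}[Coarse Market Approximation Is Hard]\label{thm:main}
Assume Hypothesis \ref{hyp:pcp}. There is a constant $c>0$ for which the following hold.
\begin{enumerate}
\item If a polynomial-time algorithm finds a $(\log\log n)^c$-approximate equilibrium of every Leontief economy with $n$ traders, for all large $n$, then every problem in \PPAD{} is solvable in time $2^{N^{o(1)}}$ on inputs of length $N$.
\item If a polynomial-time algorithm achieves the factor $(\log\log\log(m+n))^c$ for all large $m+n$, then every problem in \PPAD{} is solvable in time $N^{O(\log\log N)}$.
\item For every large constant $\Delta$, finding a $(\log\log\Delta)^c$-approximate equilibrium is \PPAD-hard for Leontief economies in which each good is demanded by at most $\Delta$ traders.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $c=1/(2A)$. In each part we apply Lemma \ref{lem:main} and Corollary \ref{cor:fp}, using the largest $C$ allowed by a bound on $\Lambda$.

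For part 1, require $\Lambda\le\sqrt{\log N}$. The economy has size $2^{N^{o(1)}}$, and $\log\log n\le2\log\log N$. Also $C=\Theta((\log\log N)^{1/A})$, which exceeds $(\log\log n)^c$ for large $N$.

For part 2, require $\Lambda\le\log\log N$. The economy has size $N^{O(\log\log N)}$, and $C=\Theta((\log\log\log N)^{1/A})$ exceeds $(\log\log\log(m+n))^c$ for large $N$.

For part 3, require $\Lambda\le\log\Delta$. The reduction takes polynomial time, and $C=\Theta((\log\log\Delta)^{1/A})$.
\end{proof}

Huang and Teng derived smoothed hardness from the hardness of approximation. For relative perturbations, the same step now tolerates noise of unbounded magnitude.

\begin{corollary}[Large Relative Perturbations Do Not Help]
Assume Hypothesis \ref{hyp:pcp}. Let $\sigma$ be the factor in any part of Theorem \ref{thm:main}, with $c/5$ in place of $c$. The conclusion of that part also holds for the task of finding a $\sigma$-approximate equilibrium of some $\sigma$-relative perturbation of the input, even if the algorithm chooses the perturbation.
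\end{corollary}

\begin{proof}
By Lemma \ref{lem:pert}, such prices are a $\sigma^5$-approximate equilibrium of the input.
\end{proof}

\subsection{Economies on a Grid}

A {\em grid economy} has one market at each point of a torus $\mathbb{Z}_L^2$, with a bounded number of goods and traders per market. Traders demand only goods of their own market and own only goods of the four adjacent markets. The next theorem does not use Hypothesis \ref{hyp:pcp}.

\begin{theorem}[No PTAS on a Grid]\label{thm:grid}
For some constant $\epsilon>0$, finding a $(1+\epsilon)$-approximate equilibrium of a Leontief grid economy is \PPAD-hard.
\end{theorem}

\begin{lemma}[Recurrence]\label{lem:polya}
For every $\eta\in(0,1)$ there is an $\epsilon\in(0,\eta]$ with the following property. Suppose that $\mu:\mathbb{Z}_L^2\to[0,\infty)$ is not identically zero, and that its average over the neighbors of each point $v$ is at most $(1+\epsilon)\mu(v)$. Then $\mu>0$, and $|\mu(w)/\mu(v)-1|\le\eta$ for all adjacent $v,w$.
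\end{lemma}

\begin{proof}
Adjacent values differ by a factor of at most $8$, so $\mu>0$. Suppose there were counterexamples with $\epsilon\to0$. Lift them to $\mathbb{Z}^2$, translate $v$ to the origin, and scale so that $\mu(0)=1$. A subsequence converges pointwise to a non-negative superharmonic function that is not constant. No such function exists, because the random walk on $\mathbb{Z}^2$ is recurrent \cite{Polya}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grid}]
Take a pure circuit and place the outputs of its $i^{th}$ gate at the point $(i,i)$. Route each wire from gate $i$ to gate $i'$ along the two segments that meet at $(i',i)$. At each interior point of the route, insert a node that applies $\psi_{0.1,0.9}$ to its predecessor. Every point now has at most four nodes, and every node reads only nodes at adjacent points. Add nodes with function $0$ so that each point has exactly four. By Theorem \ref{thm:pure}, it is \PPAD-hard to find values that are all within $0.1$ of their functions.

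Market $v$ has $32$ traders $(w,a,y)$, where $w$ is a neighbor of $v$, $a$ is a node at $w$, and $y\in\{0,1\}$. Fix a small $\eta>0$ and a finite set of positive rational unit vectors that is $\eta$-dense in the non-negative part of the unit sphere of $\mathbb{R}^{32}$. Market $v$ has one good for each vector $\dd$ in this set, and trader $j$ demands $d_j$ units of it.

The good $\dd$ estimates node $a$ at a neighbor $w$ by $\min(1,16d_{(w,a,1)}^2)$. For each node $a'$ at $v$, let $F_{a'}(\dd)$ be the function of $a'$ evaluated on these estimates. In each adjacent market, trader $(v,a',1)$ owns the share $F_{a'}(\dd)/16$ of the good, and trader $(v,a',0)$ owns $(1-F_{a'}(\dd))/16$.

Take $\epsilon$ from Lemma \ref{lem:polya} and let $(\uu,\pp)$ satisfy (\ref{eqn:def}) with $C=1+\epsilon$. Let $\mu(v)$ be the total price at $v$, and let $\uu_v$ list the utilities there. The total income at $v$ is the average of $\mu$ over its neighbors. By (\ref{eqn:def}), it is at most
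\[
\sum_{\dd}p_{v,\dd}\form{\uu_v}{\dd}\le(1+\epsilon)\mu(v).
\]
So Lemma \ref{lem:polya} applies. Let $x(a')$ be the price-weighted average of $F_{a'}(\dd)$.

Fix $v$, scale so that $\mu(v)=1$, and draw $\dd$ according to the prices at $v$. Since $\form{\uu_v}{\dd}\le1+\epsilon$ on an $\eta$-dense set, $\|\uu_v\|_2\le1+O(\eta)$. Since the total income is at least $1-\eta$, we have $\E\form{\uu_v}{\dd}\ge1-\eta$. Hence $\E\|\uu_v-\dd\|_2^2=O(\eta)$.

The income of trader $j$ is at most $u_j\E d_j$, and the slacks in these $32$ inequalities sum to at most $2\eta$. So the expected distance from $d_j^2$ to that income is $O(\sqrt\eta)$. The income of $(w,a,1)$ is $\mu(w)x(a)/16$, and $|\mu(w)-1|\le\eta$. Each estimate is therefore within $O(\sqrt\eta)$ of $x(a)$ in expectation. As the functions are Lipschitz, $|x(a')-f_{a'}(\xx)|=O(\sqrt\eta)$ at every node. This is below $0.1$ for small $\eta$.
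\end{proof}

\section{The Approximation Analysis}\label{sec:analysis}

We now prove Lemma \ref{lem:main}. Fix a $C$-approximate equilibrium $(\uu,\pp)$ of the economy of Section \ref{sec:red}, and a stationary distribution $\chi$ of its coin. Let $e^\ell$ be the number of tables and let $\tau=R^{-4}$. We will use
\[
B\le K\le q,\qquad T,\ell\le R,\qquad T\ell/s\le\tau^2,\qquad |\Omega|^{kT}=b^{1/10},\qquad \log(2|\calJ|)\le b^2 .
\]
The constants hidden by $O(\cdot)$ in our error estimates are absolute. We make no attempt to optimize the exponents.

The coin starts at a good $G_0$ drawn from $\chi$ and visits $J_1,G_1,\dots,J_T,G_T$. Write $G_t=(S_t,\nu_t)$. Trader $J_t$ belongs to market $S_t$ and has entry positions $P_t=(P_t^i)_i$. Let $O_t=(O_t^i)_i$ be the exit positions used on leaving $G_t$. We call this the {\em natural process}.

In the {\em planted process}, we first choose distinct groups $i_1,\dots,i_T$ uniformly at random. We then run the natural process, except that we force
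\begin{equation}\label{eqn:force}
O_t^{i_r}=P_t^{i_r}\qquad\mbox{for } r\le t<T .
\end{equation}
Let $\theta_r\in V^k$ and $z_r$ be the nodes and the table that $J_r$ delivers to group $i_r$. By (\ref{eqn:force}), the nodes $\theta_r$ stay with the coin from then on. At time $t\ge r$ they occupy the slot $\xi_{r,t}=(i_r,P_t^{i_r})$. Put
\[
W_r=(i_r,\theta_r),\qquad Y_r=(W_r,z_r),\qquad Z_r=(Y_1,\dots,Y_{r-1}).
\]

All probabilities refer to the planted process unless we say otherwise. Two observations follow from the construction, also when (\ref{eqn:force}) is imposed for only some $r$.

\begin{itemize}
\item Markets and positions evolve without regard to the $\nu_t$. In the natural process the markets form a Markov chain that preserves the uniform distribution and can join any two markets in two steps. So $S_0$ is uniform. Given $i_1,\dots,i_T$, different columns evolve independently, and each of the pairs $(S_t,P_t)$ and $(S_t,O_t)$ is uniform. Moreover, $(S_t,P_t)$ is independent of all earlier positions.
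\item Given $J_t$, the distribution $\nu_t$ is independent of the past, of $i_1,\dots,i_T$, and of $O_t$.
\end{itemize}

We establish seven properties. The first is the only one that uses the supply constraints. It says that a good learns little about its buyer, and that its declaration is not far from the truth.

\begin{property}[Bottleneck]\label{pro:neck}
The law of $(G_0,O_0,J_1,\dots,G_T)$ is within $2\tau^2$ of its natural law. For $1\le t\le T$,
\[
I(J_t;\nu_t|S_t)\le B\qquad\mbox{and}\qquad \E\KL\big(\Law(J_t|G_t)\,\|\,\nu_t\big)\le B .
\]
The same holds if (\ref{eqn:force}) is imposed for only some $r$.
\end{property}

\begin{proof}
Let $\uu_S$ list the utilities in market $S$. Choose $\lambda_S\in\calN(\calJ)$ with $u_j^2\le2\|\uu_S\|_2^2\,\lambda_S(j)$ for all $j$. The supply constraint of the good $(S,\lambda_S)$ gives $\|\uu_S\|_2\le\sqrt2\,C$. So $u_j^2\le4C^2\lambda_S(j)$. Substituting this into Lemma \ref{lem:flow}, we obtain for the natural process
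\begin{equation}\label{eqn:two}
\E\KL\big(Q(\cdot|G)\,\|\,\lambda_S\big)+\E\KL\big(Q(\cdot|G)\,\|\,\nu\big)\le\log(4C^2).
\end{equation}

We next compare the two processes. Let $n_r$ be the number of groups $i$ with $O_t^i=P_t^i$ for all $r\le t<T$. In the natural process $n_r$ is binomial with parameters $b$ and $\alpha_r=|\Omega|^{-k(T-r)}\ge b^{-1/10}$. Averaging over $i_1,\dots,i_T$, the density of the planted trajectory with respect to the natural one is at most
\[
\prod_r \frac{n_r}{(b-T)\alpha_r},
\]
where the product is over the $r$ for which (\ref{eqn:force}) is imposed. The density is also at most $b^{T/10}$.

By the Chernoff bound, $n_r>(1+b^{-1/10})b\alpha_r$ has natural probability at most $\exp(-b^{7/10}/3)$. So the density is at most $1+\tau^2$ outside an event of planted probability at most $b^{-2}$. This proves the first statement. It also shows that the $\KL$ divergence of the planted trajectory from the natural one is at most $1$.

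Let $\lambda$ be either $\lambda_{S_t}$ or $\nu_t$. In the planted process,
\[
\E\KL\big(\Law(J_t|G_t)\|\lambda\big)
=\E\KL\big(\Law(J_t|G_t)\|Q(\cdot|G_t)\big)+\E\log\frac{Q(J_t|G_t)}{\lambda(J_t)} .
\]
The first term is at most $1$. The logarithm never exceeds $\log(2|\calJ|)\le b^2$, so the exceptional event contributes at most $1$ to the second term. By (\ref{eqn:two}) and (F2), the rest contributes at most $2(\log(4C^2)+1)$. The total is at most $B$. Finally, for $\lambda=\lambda_{S_t}$ the left side is at least $I(J_t;\nu_t|S_t)$.
\end{proof}

Since $\nu_t$ sees the past only through $J_t$, we also have
\begin{equation}\label{eqn:neck}
I(X;\nu_t\mid S_t,X')\le B
\end{equation}
whenever $X$ and $X'$ are functions of the process up to $J_t$, of $i_1,\dots,i_T$, and of $O_t$.

\begin{property}[Tables Say Little about Fresh Nodes]\label{pro:hide}
Let $S$ be a uniform market and fix a set of its columns. Let $U$ be independent of these columns, and let $\zeta$ be any random variable with at most $e^{T\ell}$ values. Read each of these columns at a uniform position, chosen independently of the other positions and of $(S,U,\zeta)$. Then the list $X$ of nodes read is uniform and independent of $U$, and $I(\zeta;X|U)\le\tau^2$.
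\end{property}

\begin{proof}
Generate the positions by first choosing them uniformly, and then adding one common uniform shift $a\in\mathbb{Z}_s$ to their first coordinates. Condition on the first choice and on $U$. The lists $X_a$ obtained from the $s$ shifts come from disjoint entries of $S$, so they are independent and uniform. By (F1), $\sum_aI(\zeta;X_a)\le T\ell$. Averaging over $a$ gives the bound $T\ell/s\le\tau^2$.
\end{proof}

We apply this twice, conditioning each time on the groups chosen so far. Write $\theta_r=(v_1,\dots,v_k)$, and let $z_r^{\le h}$ be the first $h$ levels of $z_r$. These levels do not depend on the last $k-h$ exit positions in group $i_r$. So for $0\le h\le k$,
\begin{equation}\label{eqn:suffix}
I\big(z_{<r},z_r^{\le h}\,;\,v_{>h}\ \big|\ W_{<r},i_r,v_{\le h}\big)\le\tau^2 .
\end{equation}
The case $h=0$ gives $I(z_{<r};W_r|W_{<r})\le\tau^2$. It also shows that replacing $\theta_r$ by independent uniform nodes moves the law of $(Z_r,i_r,\theta_r)$ by at most $\tau$.

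Next, $(S_t,P_t)$ is generated with fresh randomness from $W_{\le t}$ and from the nodes that exit $S_{t-1}$ in the groups other than $i_1,\dots,i_t$. The tables $z_{\le t}$ do not depend on the exit positions of those nodes. So $I(z_{\le t};S_t,P_t|W_{\le t})\le\tau^2$. Together with (\ref{eqn:neck}), this gives
\begin{equation}\label{eqn:total}
I(z_{\le t}\,;\,G_t,P_t\mid W_{\le t})\le B+1 .
\end{equation}

\begin{property}[Planted Slots Look Random]\label{pro:slot}
Let $1\le r\le t\le T$ and $X=(Z_r,\xi_{1,t},\dots,\xi_{r-1,t},G_t)$. Replacing $\xi_{r,t}$ by an independent uniform slot moves the law of $(X,\xi_{r,t})$ by at most $\tau^2$.
\end{property}

\begin{proof}
Condition on all chosen groups except $i_r$, and call the remaining groups {\em free}. Consider the auxiliary process in which (\ref{eqn:force}) is dropped for $r$. Let $\calE_i$ be the indicator that $O^i_{t'}=P^i_{t'}$ for all $r\le t'<t$. For free $i$, its mean is some $\alpha\ge b^{-1/10}$. Up to $G_t$, the planted process is obtained from the auxiliary one by choosing an independent uniform free group $i_r$ and reweighting by $\calE_{i_r}/\alpha$.

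In the auxiliary process, the variables $P_t^i$ and $\calE_i$ of the free groups are mutually independent. They are also independent of $(S_t,W_{<r},\xi_{1,t},\dots,\xi_{r-1,t})$. The rest of $X$ is $(z_{<r},\nu_t)$. By (\ref{eqn:neck}), it carries at most $T\ell+B$ information about them, on average over the conditioning.

By (F1) and Pinsker's inequality, for a uniform free $i$ the pair $(P_t^i,\calE_i)$ is within $\sqrt{(T\ell+B)/(b-T)}$ of being independent of $X$. Reweighting multiplies this distance by at most $1/\alpha$. Applied to the independent law, it leaves the slot uniform among those of the free groups and independent of $X$. Allowing all groups costs a further $T/b$. The total error is $O(Rb^{-2/5})\le\tau^2$.
\end{proof}

Let $\rho$ be the law of $(i,\theta(S,\xi),z(G,\xi))$, where $G=(S,\nu)$ is drawn from $\chi$, and $\xi$ is an independent uniform slot whose group is $i$. The next property says that the past cannot move $Y_r$ far from $\rho$. It also bounds the quantities
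\[
\iota_{r,t}=I(z_r\,;\,G_t,P_t,W_{\le t}\mid Z_r,W_r),\qquad r\le t,
\]
which measure how much a later good reveals about $z_r$.

\begin{property}[Limited Information]\label{pro:info}
For $1\le r\le t\le T$,
\begin{itemize}
\item[(a)] $\E\|\Law(Y_r|W_{<r})-\rho\|=O(\tau)$ and $I(Y_r;z_{<r}|W_{<r})\le B+1$;
\item[(b)] $\iota_{1,t}+\dots+\iota_{t,t}\le B+2$;
\item[(c)] $I(z_r\,;\,Z_r,G_t,P_t,W_{\le t}\mid W_r)\le2B+4$.
\end{itemize}
\end{property}

\begin{proof}
(a) The pair $(W_{<r},Y_r)$ is a function of $G_{r-1}$, the slots $\xi_{1,r-1},\dots,\xi_{r-1,r-1}$, and the new exit slot $(i_r,O_{r-1}^{i_r})$. The new slot is within $T/b$ of being independent and uniform. By Property \ref{pro:slot}, we may replace the other slots, last to first, by independent uniform ones. By Property \ref{pro:neck}, we may then draw the good from $\chi$. These changes cost $O(\tau)$ in total.

After them, $Y_r$ has law $\rho$ and is independent of $i_{<r}$. The $r$ groups are distinct except with probability $T^2/b$. When they are, Property \ref{pro:hide} with $U=\theta_r$ and $\zeta=z_r$ shows that $\theta_{<r}$ is within $\tau$ of being uniform and independent of $Y_r$. This proves the first bound. The second follows from (\ref{eqn:total}) at time $r-1$, because $Y_r$ is generated from $(G_{r-1},W_{<r})$ with fresh randomness.

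(b) By the chain rule,
\[
\iota_{r,t}=I(z_r;W_{r+1},\dots,W_t\mid z_{<r},W_{\le r})+I(z_r;G_t,P_t\mid z_{<r},W_{\le t}).
\]
The first term is at most $\sum_{r'>r}I(z_{<r'};W_{r'}|W_{<r'})\le T\tau^2$. The second terms sum over $r$ to the left side of (\ref{eqn:total}).

(c) The left side equals $I(z_r;W_{<r}|W_r)+I(z_r;z_{<r}|W_{\le r})+\iota_{r,t}$. By (a) and (F3), the first term is $O(\ell\sqrt\tau)\le1$. The second is at most $B+1$ by (a), and the third is at most $B+2$ by (b).
\end{proof}

\begin{property}[Memory Persists]\label{pro:mem}
Let $1\le r\le t\le T$. There is a measure $\tilde M_t$ on tables, determined by $(G_t,\xi_{r,t})$, such that $M(G_t,\xi_{r,t})\succeq\tilde M_t$ and
\[
\E\KL\big(\Law(z_r|Z_r,G_t,\xi_{r,t})\,\|\,\tilde M_t\big)=O(TB).
\]
\end{property}

\begin{proof}
Fix $r$ and write $\xi_t=\xi_{r,t}$. We define $\tilde M_t$ by induction on $t$. For a trader $j$ whose message in group $i$ is $(z^i,M^i)$, put
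\[
L_r(j,i)=\mathbf{1}_{z^i},\qquad L_t(j,i)=\E\big[\tilde M_{t-1}\mid J_t=j,\ i_r=i\big]\quad\mbox{for } t>r,
\]
with $L_t(j,i)=0$ if the condition has probability zero. For $t>r$, the memory of $J_t$ in group $i_r$ is $M(G_{t-1},\xi_{t-1})$, by (\ref{eqn:force}). So $\mathbf{1}_{z^i}+M^i\succeq L_t(j,i)$ in all cases. By (\ref{eqn:mem}), the measure
\[
\tilde M_t=\tfrac14\E_{j\sim(\nu_t)_{\xi_t}}L_t(j,i_r)
\]
satisfies $M(G_t,\xi_t)\succeq\tilde M_t$.

Let $D_t=\E\KL(\Law(z_r|G_t,\xi_t)\|\tilde M_t)$. Given $(J_t,i_r)$, the table $z_r$ is independent of $G_t$. Applying data processing and the chain rule to the pair $(J_t,z_r)$, we get
\begin{equation}\label{eqn:step}
D_t\le\log4+\E\KL\big(\Law(J_t|G_t,\xi_t)\,\|\,(\nu_t)_{\xi_t}\big)
+\E\KL\big(\Law(z_r|J_t,i_r)\,\|\,L_t(J_t,i_r)\big).
\end{equation}

By the chain rule and Property \ref{pro:neck}, the middle term is at most
\[
\E\KL\big(\Law(J_t|G_t,i_r)\|\nu_t\big)\le B+I(J_t;i_r|G_t)\le B+I(J_t;i_r).
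\]
Trader $J_t$ is generated from $(G_{t-1},O_{t-1})$ with fresh randomness, and $(S_{t-1},O_{t-1})$ is independent of $i_r$. So $I(J_t;i_r)$ is $0$ if $t=1$, and is at most $B$ by (\ref{eqn:neck}) otherwise.

The last term of (\ref{eqn:step}) is $0$ if $t=r$. If $t>r$, joint convexity bounds it by
\[
\E\KL\big(\Law(z_r|J_t,G_{t-1},\xi_{t-1})\,\|\,\tilde M_{t-1}\big)
=D_{t-1}+I(z_r;J_t\mid G_{t-1},\xi_{t-1}).
\]
The pair $(G_{t-1},\xi_{t-1})$ determines $W_r$, and $J_t$ is generated from $(G_{t-1},P_{t-1},W_{\le t-1})$ with fresh randomness. So this mutual information is at most $2B+4$, by Property \ref{pro:info}(c).

Hence $D_t\le T(4B+6)$. Conditioning also on $Z_r$ adds $I(z_r;Z_r|G_t,\xi_t)$, which is again at most $2B+4$.
\end{proof}

\begin{property}[Correct Claims Give Accurate Forecasts]\label{pro:mw}
Let $M\succeq\tilde M$ be a memory, let $c\in\Gamma^k$, and let $P$ be a distribution on tables. Put $\bar y_h=\E_P\,z[c_{<h}]$. Then
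\[
\sum_{h=1}^k\big(c_h-\phi_h(M;c_{<h})\big)^2\le8\KL(P\|\tilde M)+4\sum_{h=1}^k(c_h-\bar y_h)^2 .
\]
\end{property}

\begin{proof}
Let $P'$ be the law of $z|_c$ under $P$. Then $\KL(P'\|M_1)\le\KL(P\|\tilde M)$, with $M_h$ as in (\ref{eqn:mw}). Put $a_h=c_h-\phi_h$ and $a'_h=\bar y_h-c_h$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
\KL(P'\|M_h)-\KL(P'\|M_{h+1})\ge\frac{a_h(a_h+a_h')}2-\frac{a_h^2}4\ge\frac{a_h^2}8-\frac{(a_h')^2}2 .
\]
Sum over $h$ and use $\KL(P'\|M_{k+1})\ge0$.
\end{proof}

We now define the correct claims. Fix $r$. For a value $Z$ of $Z_r$, a group $i$, and nodes $v_1,\dots,v_k$, let $c_h=c_h(Z,i,v_{\le h})$ be, recursively, the point of $\Gamma$ nearest to
\[
\E\big[\,z_r[c_{<h}]\ \big|\ Z_r=Z,\ i_r=i,\ \theta_r\mbox{ begins with }v_1,\dots,v_h\big].
\]
Take $c_h=0$ if the condition has probability zero. Letting the last node vary gives a {\em candidate} $\xx^h\in\Gamma^V$, namely
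\[
x^h(v)=c_h(Z,i,v_{<h},v).
\]
There is one candidate for each choice of $r$, $Z$, $i$, $h$ and $v_{<h}$. For a triple $Y=(i,(v_1,\dots,v_k),z)$, and with $Z=Z_r$, define
\[
\gap_r(Y)=\frac1k\sum_{h=1}^k\big|z[c_{<h}]-f_{v_h}(\xx^h)\big|\ \in[0,1].
\]
This measures how far $z$ is from applying the circuit to the candidates of time $r$.

\begin{property}[Later Tables Apply the Circuit]\label{pro:later}
$\displaystyle\sum_{1\le r<t\le T}\E\gap_r(Y_t)=O(T^2/q)$.
\end{property}

\begin{proof}
Fix $r\le t<T$. For a slot $\xi$ in group $i$, let $c$ be the claims for $(Z_r,i,\theta(S_t,\xi))$, and put
\[
\err(\xi)=\frac1k\sum_h\big|c_h-\phi_h(M(G_t,\xi);c_{<h})\big| .
\]

First take $\xi=\xi_{r,t}$ and $P=\Law(z_r|Z_r,G_t,\xi_{r,t})$. Compare the conditional means of $z_r[c_{<h}]$ given $(Z_r,i_r,v_{\le h})$, given $(Z_r,W_r)$, and given $(Z_r,G_t,\xi_{r,t})$. The first is within $1/q$ of $c_h$, and the last is $\bar y_h$. By Pinsker's inequality and (\ref{eqn:suffix}), the two successive differences have mean squares at most $\tau^2$ and $\iota_{r,t}$. So $\E(c_h-\bar y_h)^2=O(q^{-2}+\iota_{r,t})$.

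Since $TB/k\le q^{-2}$, Properties \ref{pro:mem} and \ref{pro:mw} and the Cauchy-Schwarz inequality give
\[
\E\err(\xi_{r,t})=O\big(1/q+\sqrt{\iota_{r,t}}\big).
\]
By Property \ref{pro:slot}, the same bound holds for an independent uniform slot $\xi$.

For such a slot, consider the entry $z(G_t,\xi)[c_{<h}]$ defined by (\ref{eqn:table}). The slot $(i,\omega_{<h},\omega_h^e,\omega'_{>h})$ used there has density at most $2$ with respect to a uniform slot. Its first $h-1$ claims are those of $\xi$. Its $h^{th}$ claim is $x^h(\pi_ev_h)$ unless $\omega_h$ has $l=q-1$, which happens with probability $1/q$. As $f_v$ is $3$-Lipschitz in each argument,
\[
\E\gap_r\big(i,\theta(S_t,\xi),z(G_t,\xi)\big)\le2/q+12\E\err(\xi).
\]

Given $(Z_r,G_t)$, the exit slot that produces $Y_{t+1}$ is within $T/b$ of uniform. Thus $\E\gap_r(Y_{t+1})=O(1/q+\sqrt{\iota_{r,t}})$. By Property \ref{pro:info}(b),
\[
\sum_{r\le t}\sqrt{\iota_{r,t}}\le\sqrt{T(B+2)}=O(T/q).
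\]
Summing over $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main}]
There are $N^{bks}$ markets. Each has $|\calJ|\le e^{b^2}$ traders and at most $4^{|\calJ|}$ goods. This gives the stated sizes, and the economy can be built by enumeration.

Given $\pp$, we compute $\chi$ by linear algebra. The tuple $(J_t,G_t,Z_{t+1})$ is a Markov chain with polynomially many states in $m+n$. So we can compute all candidates exactly and test each of them. It remains to show that some candidate is a $\delta$-fixed point. Suppose that none is.

The number $f_{v_h}(\xx^h)$ is determined by $(Z_r,i_r,v_{\le h})$. By Jensen's inequality,
\[
\E\gap_r(Y_r)\ge\frac1k\sum_h\E\big|x^h(v_h)-f_{v_h}(\xx^h)\big|-\frac1q .
\]
The candidate $\xx^h$ is determined by $(Z_r,i_r,v_{<h})$. At a cost of $\tau$, we may take $v_h$ to be uniform and independent of these, as noted after (\ref{eqn:suffix}). Hence $\E\gap_r(Y_r)\ge\delta-\tau-1/q\ge3\delta/4$.

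Let $F_r=\{Y:\gap_r(Y)\ge\delta/4\}$, a set determined by $Z_r$. The last bound and Property \ref{pro:later} give
\begin{equation}\label{eqn:sets}
\Pr[Y_r\in F_r]\ge\frac\delta2,\qquad \sum_{r<t}\Pr[Y_t\in F_r]=O\Big(\frac{T^2}{q\delta}\Big).
\end{equation}
So $Y_r$ often lies in a set that the later $Y_t$ avoid. We show that $\rho$ has no room for $T$ such sets.

Let $\mu_r=\Law(Y_r|Z_r)$ and $\bar\mu_r=\Law(Y_r|W_{<r})$. By Property \ref{pro:info}(a), (F2) and Markov's inequality,
\begin{align*}
\E\sum_Y\max\big(0,\mu_r(Y)-K\rho(Y)\big)
&\le\Pr\big[\mu_r(Y_r)>K\bar\mu_r(Y_r)\big]+K\E\|\bar\mu_r-\rho\|\\
&\le\frac{B+2}{\log K}+O(K\tau)\ \le\ \frac\delta4 .
\end{align*}
On the support of $\rho$, let $H_r$ equal $\min(\mu_r/\rho,K)$ inside $F_r$ and $0$ outside. By (\ref{eqn:sets}), $\E\sum_Y\rho(Y)H_r(Y)\ge\delta/4$.

For $r\le t$, the set $F_r$ is determined by $Z_t$. Since $H_r\le K$ and $\rho H_t\le\mu_t$,
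\[
\E\sum_Y\rho(Y)H_r(Y)H_t(Y)\le K\Pr[Y_t\in F_r].
\]
By the Cauchy-Schwarz inequality and (\ref{eqn:sets}),
\[
\Big(\frac{T\delta}4\Big)^2\le\E\sum_Y\rho(Y)\Big(\sum_rH_r(Y)\Big)^2
\le KT+O\Big(\frac{KT^2}{q\delta}\Big).
\]
Thus $q=O(K/\delta^3)$, which contradicts the choice of $q$ when $\kappa$ is large.
\end{proof}

\section{Remarks and Open Questions}

\subsection{Related Results and Techniques}

Our lower bounds concern exchange economies, where incomes depend on prices. With fixed budgets, Leontief equilibria are the solutions of a convex program \cite{Eisenberg}. Exact equilibria of Leontief exchange economies are \textbf{FIXP}-hard \cite{GMVY}. Chen, Paparas, and Yannakakis \cite{CPY} proved \PPAD-hardness at inverse-polynomial accuracy for CES utilities and for general non-monotone families. Rubinstein \cite{Rubinstein} obtained a small constant for non-monotone markets, under a two-sided clearing condition.

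For Fisher markets with separable piecewise-linear concave utilities, the hard range of clearing errors was extended from $1/11$ \cite{Fisher} to $1/9$ \cite{DFHM26} and then to $1/3$ \cite{GHT}. The PCP statement for \PPAD{} has been used to rule out small constant errors for approximately optimal bundles \cite{DFHM26} and for Hylland-Zeckhauser equilibria \cite{BLXZ}.

Several of our tools come from elsewhere. The update (\ref{eqn:mw}) and its analysis are a standard form of multiplicative weights \cite{CMS}. Using such updates to match a hidden distribution on a sequence of claimed averages follows Hardt and Rothblum \cite{HR}. Hiding one coordinate among many, and charging the leakage to a bounded amount of information, is the method of the parallel repetition theorem \cite{Raz,Holenstein}. The goal of letting every population have a common successor while excluding short returns recalls the digraphs of Anbalagan et al.\ \cite{AHLNVW}, which force large supports in approximate Nash equilibria.

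\subsection{Open Questions}

We do not claim that our factors are optimal. The exponent $c$ is small and depends on the constant in Hypothesis \ref{hyp:pcp}. We also lose a logarithm in part 2 of Theorem \ref{thm:main}, because each market has exponentially more goods than traders.

\begin{question}[Few Goods?]
Is a factor $(\log\log(m+n))^{\Omega(1)}$ hard for Leontief economies?
\end{question}

Both of our reductions divide each good among several owners, which forces money to spread. The economies of \cite{CSVY,HT} have no such division.

\begin{question}[One Owner per Good?]
When $\EE$ is the identity matrix, can some constant factor be achieved in polynomial time?
\end{question}

\end{document}
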